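\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}^d}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\CH}{\mathcal{CH}}
\newcommand{\relu}{\mathrm{ReLU}}

\title{Simultaneous Approximation by Deep Networks on Manifolds:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural solvers for partial differential equations on a manifold have to approximate derivatives as well as function values. Zhou and Shi showed that, on a compact $d$-dimensional manifold $\M\subset\R^D$, every function in $\W^k_p(\M)$ is within $\varepsilon$ in the $\W^s_p(\M)$ norm of a constant-depth $\relu^{k-1}$ network with $\mathcal O(\varepsilon^{-d/(k-s)})$ nonzero parameters, all in $[-1,1]$. We give a short, self-contained proof of this theorem. The charts and cutoffs are chosen so that the network computes them exactly, and the only approximation estimate is Poincar\'e's inequality on a cube. The approximant is a sum of copies of one fixed network, so a single lemma gives the bounds on depth, width, sparsity and weights. The proof works for every activation $\relu^m$ with $m\ge2$, whatever the smoothness $k$, and it covers H\"older--Zygmund spaces. We also derive the lower bound at constant depth without estimating the complexity of derivative classes.
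\end{abstract}

\section{Introduction}

Deep networks are now widely used as trial functions for partial differential equations (PDEs), for instance in physics-informed methods~\cite{raissi}. The loss in such a method involves derivatives of the network, so its analysis calls for approximation in Sobolev norms. When the equation is posed on a manifold, one also wants the cost to be governed by the intrinsic dimension.

The universal approximation theorems~\cite{cybenko,hornik} give density without rates. On a cube, Yarotsky~\cite{yarotsky} obtained rates by emulating local Taylor polynomials glued by a partition of unity. G\"uhring, Kutyniok and Petersen~\cite{gkp} carried this scheme over to first-order Sobolev norms. G\"uhring and Raslan~\cite{gr} treated higher orders, with exact partitions of unity for powers of the ReLU. Belomestny, Naumov, Puchkin and Samsonov~\cite{bnps} used splines to obtain simultaneous rates in H\"older norms for $\relu^2$ networks with weights in $[-1,1]$.

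On manifolds, rates for function values that depend on the intrinsic dimension appear in~\cite{scc,bgkp,cjlz,sh}; see also~\cite[Section~4.1]{berner} and~\cite[Section~8.3]{pz}. First derivatives were treated for convolutional residual networks in~\cite{liu}. The result for derivatives of all orders, with constant depth and bounded weights, is the main theorem of Zhou and Shi~\cite[Theorem~2]{zs}. Their later paper~\cite{zs2} reaches the same rate through kernels, but for $p=2$ and for convolutional networks whose depth grows with the accuracy.

The only proof of the main theorem known to us is the one in~\cite{zs}. It constructs a spline quasi-interpolant on the cube and emulates it layer by layer, controlling the weights by inverting a Vandermonde matrix. It passes to other domains by Sobolev extension. It then extends the geodesic charts to tubular neighborhoods and approximates them by a second family of networks. Finally, it controls the composition of the two approximations by inverse estimates and the multivariate Fa\`a di Bruno formula.

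In this work we prove the theorem without these steps. Two observations replace them.
\begin{enumerate}
\item \emph{The geometry need not be approximated.} We write $f=\sum_j\chi_j\cdot(u_j\circ\pi_j)$, where $\pi_j$ is a coordinate projection and $\chi_j$ is a power of $(r_j^2-|x-z_j|^2)_+$. A network computes both exactly. The $\chi_j$ do not sum to one, but the normalizing factor goes into the functions $u_j$, which have to be approximated anyway. The error on $\M$ is then linear in the Euclidean errors.
\item \emph{The network need not be built layer by layer.} The approximant has the form $\sum_{i=1}^nG(x,\theta_i)$, where $G$ is one fixed network in the variables $(x,\theta)$ and the entries of the $\theta_i$ are at most $n$. Every such sum has constant depth and $\mathcal O(n)$ parameters in $[-1,1]$. The size and the weights of $G$ never have to be computed.
\end{enumerate}

The individual tools are known. Linear charts are used in~\cite{scc,cjlz,pz}, and coordinate projections in~\cite[Section~7]{bgkp}. Exact localization by piecewise linear functions is noted in~\cite[Section~4.1]{berner}, and normalizing cutoffs by their sum of squares is a classical device. Lemma~\ref{lem:euclid} is the scheme of~\cite{yarotsky,gkp,gr}, with the usual proof of the Bramble--Hilbert estimate. Lemma~\ref{lem:algebra} is a qualitative form of well-known facts about rectified powers~\cite{mhaskar,lty}. Lemma~\ref{lem:sum} produces a large number as a sum of ones, as in~\cite{zs}, and uses the standard tricks of duplicating neurons and rescaling by homogeneity (for the latter see, e.g.,~\cite[Section~3.4]{vys}). Our contribution is the combination described in the two observations.

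Section~\ref{sec:prelim} fixes the notation, Section~\ref{sec:main} states the results, and Section~\ref{sec:disc} discusses the scope of the method. Section~\ref{sec:proofs} contains the proofs.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\M\subset\R^D$ is a compact smooth embedded submanifold of dimension $d\ge1$ without boundary. This includes the manifolds of~\cite{zs}. We write $B(z,r)$ for an open ball of $\R^D$. The constant $C$ may change from line to line.

\subsection{Sobolev and H\"older--Zygmund Functions on Manifolds}

For an integer $s\ge0$ and $1\le p\le\infty$, let $\|\cdot\|_{W^s_p}$ be the Euclidean Sobolev norm, and let $|\cdot|_{W^s_p}$ be the seminorm formed from the derivatives of order exactly $s$. For non-integer $s>0$, let $[u]_s$ be the largest H\"older constant, with exponent $s-\lfloor s\rfloor$, of the derivatives of $u$ of order $\lfloor s\rfloor$. Put $\|u\|_{CH^s}=\max\{\|u\|_{W^{\lfloor s\rfloor}_\infty},[u]_s\}$.

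Fix a finite smooth atlas $\{\kappa_i\}$ of $\M$ and a subordinate smooth partition of unity $\{\rho_i\}$, and set
\[
\|f\|_{\W^s_p(\M)}=\sum_i\|(\rho_if)\circ\kappa_i^{-1}\|_{W^s_p(\R^d)} .
\]
The norm of $\CH^s(\M)$ is defined in the same way from $CH^s(\R^d)$. Let $\psi:V\to\R^d$ be any smooth chart, and let $\eta\in C^k(\M)$ have compact support in $V$. The product and chain rules, applied to the fixed transition maps on compact sets, give for $0\le s\le k$
\begin{equation}\label{eq:chart}
\|(\eta f)\circ\psi^{-1}\|_{W^s_p(\R^d)}\le C\|f\|_{\W^s_p(\M)},\qquad
\|\eta\cdot(u\circ\psi)\|_{\W^s_p(\M)}\le C\|u\|_{W^s_p(\R^d)} .
\end{equation}
The functions on the left are extended by zero, and $C$ is independent of $f$, $u$ and $s$. The same bounds hold for the H\"older--Zygmund norms of non-integer order $s<k$. These are the standard bounds showing that different atlases give equivalent norms. In particular, our norms are equivalent to those of~\cite{zs}.

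\subsection{Mathematical Definition of Neural Networks}

Fix an integer $m\ge2$ and let $\sigma(t)=\relu^m(t)=t_+^m$. For a vector $\mathbf v$, put $\sigma_{\mathbf v}(y)=(\sigma(y_i-v_i))_i$. A network of depth $L$ is a map
\begin{equation}\label{eq:net}
x\longmapsto W_L\sigma_{\mathbf v_L}W_{L-1}\cdots W_1\sigma_{\mathbf v_1}W_0x .
\end{equation}
Its parameters are the entries of the matrices $W_i$ and of the biases $\mathbf v_i$. The class $\F(L,W,S,B)$ consists of the networks $\R^D\to\R$ with depth at most $L$, at most $W$ neurons in each hidden layer, and at most $S$ nonzero parameters, all in $[-B,B]$. In~\cite{zs} this class is denoted $\F(L,W,S,B,\infty)$.

We call a map between Euclidean spaces \emph{realizable} if it has the form~\eqref{eq:net} for some $L\ge1$, with no restriction on the size or on the parameters.

\section{Main Results}\label{sec:main}

\noindent\textbf{Upper bound.} The main theorem of~\cite{zs} is the case $k\ge3$, $m=k-1$ of the following statement.

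\begin{theorem}\label{thm:main}
Let $m\ge2$ and $k\ge1$ be integers, let $1\le p\le\infty$, and let $H>0$. There are constants $L=L(d,D,k,m)$ and $C=C(\M,k,m,p,H)$ with the following property. Whenever $\|f\|_{\W^k_p(\M)}\le H$ and $N$ is a positive integer, some $\relu^m$ network $g\in\F(L,CN^d,CN^d,1)$ satisfies
\begin{equation}\label{eq:rate}
\|f-g\|_{\W^s_p(\M)}\le CN^{-(k-s)}\qquad\text{for all } s=0,1,\dots,k .
\end{equation}
Consequently, for every $\varepsilon>0$ and every integer $0\le s<k$, there is $g\in\F(L,W,S,1)$ with
\[
W,\,S\le C\varepsilon^{-\frac d{k-s}}\qquad\text{and}\qquad\|f-g\|_{\W^t_p(\M)}\le\varepsilon\quad\text{for all } t=0,1,\dots,s .
\]
\end{theorem}

\begin{remark}
In~\eqref{eq:rate} one network attains the rate for every order at once. The choice $s=k-1$ in the second assertion makes the errors of all orders below $k$ at most $\varepsilon$. The dependence of $C$ on $f$ is suppressed in the statement of~\cite[Theorem~2]{zs}, though it appears in Lemma~3 there. A dependence on $H$ is unavoidable: for finite $L$ and $W$, the class $\F(L,W,S,1)$ is uniformly bounded on $\M$, so it cannot approximate all constant functions.
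\end{remark}

The same construction handles H\"older--Zygmund targets. The setting of~\cite[Corollary~1]{zs} is $\beta>2$, $m=\lfloor\beta\rfloor$.

\begin{corollary}\label{cor:holder}
Let $m\ge2$ be an integer, let $\beta>0$ be a non-integer, and let $H>0$. There are constants $L$ and $C$ such that, whenever $\|f\|_{\CH^\beta(\M)}\le H$ and $N$ is a positive integer, some $\relu^m$ network $g\in\F(L,CN^d,CN^d,1)$ satisfies
\[
\|f-g\|_{\CH^s(\M)}\le CN^{-(\beta-s)}\qquad\text{for all non-integer } s\in(0,\beta).
\]
Thus, for each such $s$, accuracy $\varepsilon$ is reached with width and sparsity $\mathcal O(\varepsilon^{-d/(\beta-s)})$.
\end{corollary}

\noindent\textbf{Lower bound.} As a complement, we give a short proof that Theorem~\ref{thm:main} is optimal up to a logarithm when $p=\infty$. This is the constant-depth case of~\cite[Theorem~4]{zs}.

\begin{theorem}\label{thm:lower}
Fix integers $m\ge2$, $L\ge1$ and $0\le s<k$. Let $S\ge2$ and $0<\varepsilon<1$. Suppose that every $f$ in the unit ball of $\W^k_\infty(\M)$ is within $\varepsilon$, in the $\W^s_\infty(\M)$ norm, of some $g\in\F(L,\infty,S,\infty)$. Then
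\[
S\log S\ge c\,\varepsilon^{-\frac d{k-s}},\qquad c=c(\M,k,m,L)>0 .
\]
\end{theorem}

\section{Discussion}\label{sec:disc}

The proof of Theorem~\ref{thm:main} uses two properties of the manifold: it is compact, and it is locally a graph. It uses three properties of the activation: it generates products, it vanishes on a half-line, and it is homogeneous. This is why the power $m$ need not be tied to $k$. In particular, $\relu^2$ suffices for every smoothness, as anticipated in~\cite[Remark~2]{zs}.

As in~\cite{zs}, the ambient dimension enters the constants but not the exponent. We have not optimized the constants, and the duplication at the end of Lemma~\ref{lem:sum} is wasteful. We do not reprove the complexity bounds for derivative classes in~\cite[Theorem~3]{zs}, nor the explicit dependence on the depth in~\cite[Theorem~4]{zs}. Neither is needed for the main theorem or for its near optimality at constant depth.

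\section{Proof of Main Results}\label{sec:proofs}

\subsection{Upper Bounds}

\noindent\textbf{Outline.} We approximate a function on $\R^d$ by translates of one bump multiplied by polynomials. We then show that sums of copies of a fixed network satisfy the required size bounds. Exact cutoffs carry both facts to the manifold.

\subsubsection{Approximation on Euclidean Space}

Let $\ell=mk$ and $\tau(t)=\sigma(t)^k=t_+^\ell$. Since $\ell>k$, we have $\tau\in C^k(\R)$. Write $\Delta h(t)=h(t)-h(t-1)$. The function $\Delta^\ell\tau/\ell!$ equals $0$ for $t\le0$ and $1$ for $t\ge\ell$. Hence its difference $b=\Delta^{\ell+1}\tau/\ell!$, the cardinal B-spline, vanishes outside $(0,\ell+1)$, and the sum of the integer translates of $b$ telescopes to $1$. So $\phi(y)=b(y_1)\cdots b(y_d)$ is of class $C^k$, vanishes outside the cube $\Omega=(0,\ell+1)^d$, and satisfies $\sum_{\nu\in\Z^d}\phi(y-\nu)=1$.

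\begin{lemma}\label{lem:euclid}
Let $u\in W^k_p(\R^d)$ be supported in a compact set $E$, and let $N\ge1$. There are polynomials $P_\nu$, $\nu\in\Z^d$, of degree less than $k$ such that $\tilde u(y)=\sum_\nu(\phi P_\nu)(Ny-\nu)$ satisfies
\[
\|u-\tilde u\|_{W^s_p(\R^d)}\le CN^{s-k}\|u\|_{W^k_p(\R^d)},\qquad s=0,\dots,k .
\]
Moreover, $P_\nu=0$ for $|\nu|>CN$, and all coefficients are at most $CN^d\|u\|_{W^k_p(\R^d)}$ in absolute value. Here $C=C(d,k,m,p,E)$.
\end{lemma}

\begin{proof}
Put $U=u(\cdot/N)$ and $U_\nu=U(\cdot+\nu)$. Choose the coefficients of $P_\nu$, from the top degree downwards, so that $D^\alpha(U_\nu-P_\nu)$ has mean zero on $\Omega$ for every $|\alpha|<k$. If $|\nu|>CN$, then $U_\nu=0$ on $\Omega$, and so $P_\nu=0$. Poincar\'e's inequality states that $\|h\|_{L_p(\Omega)}\le C|h|_{W^1_p(\Omega)}$ for $h$ of mean zero and $1\le p\le\infty$. Applying it $k$ times gives
\begin{equation}\label{eq:local}
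\|U_\nu-P_\nu\|_{W^k_p(\Omega)}\le C|U_\nu|_{W^k_p(\Omega)} .
\end{equation}
In particular, $\|P_\nu\|_{L_p(\Omega)}\le C\|U\|_{W^k_p(\R^d)}\le CN^{d/p}\|u\|_{W^k_p(\R^d)}$. This bounds the coefficients, because all norms on the polynomials of degree less than $k$ are equivalent.

With $\tilde U=\tilde u(\cdot/N)$ we have
\begin{equation}\label{eq:glue}
U-\tilde U=\sum_\nu\bigl(\phi\,(U_\nu-P_\nu)\bigr)(\cdot-\nu).
\end{equation}
The function $\phi\in C^k$ is fixed, and each point lies in at most $(\ell+1)^d$ of the cubes $\nu+\Omega$. Summing the $p$-th powers of~\eqref{eq:local}, or taking the supremum if $p=\infty$, therefore gives $\|U-\tilde U\|_{W^k_p(\R^d)}\le C|U|_{W^k_p(\R^d)}$. Scaling back,
\[
\|u-\tilde u\|_{W^s_p}\le N^{s-d/p}\|U-\tilde U\|_{W^k_p}\le CN^{s-d/p}|U|_{W^k_p}=CN^{s-k}|u|_{W^k_p}.\qedhere
\]
\end{proof}

\subsubsection{Realization with Bounded Weights}

\begin{lemma}\label{lem:algebra}
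The identity map is realizable with one hidden layer. The function $\sigma$ and all polynomials are realizable, and so are sums, products and compositions of realizable maps.
\end{lemma}

\begin{proof}
The function $\sigma$ is a single neuron. Since $t^m=\sigma(t)+(-1)^m\sigma(-t)$, one hidden layer realizes every linear combination of the polynomials $\Delta^jt^m$, $0\le j\le m$. These have degrees $m,m-1,\dots,0$, so the combinations include $1$, $t$ and $t^2$. Networks are composed by multiplying the two adjacent matrices. They can be run in parallel after padding them to equal depth with the identity. This gives linear combinations, and $4yz=(y+z)^2-(y-z)^2$ gives products, hence all polynomials.
\end{proof}

\begin{lemma}\label{lem:sum}
Let $G:\R^D\times\R^q\to\R$ be realizable. There are constants $L$ and $C$, depending only on $G$ and $m$, such that for every $n\ge1$ and all $\theta_1,\dots,\theta_n\in[-n,n]^q$,
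\[
g=\sum_{i=1}^nG(\cdot,\theta_i)\in\F(L,Cn,Cn,1).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:algebra} we can fix a network for $(x,t,a)\mapsto G(x,ta)$, where $t\in\R$ and $a\in\R^q$. Take $n$ parallel copies of it and add their outputs. In the $i$-th copy, freeze $a=\theta_i/n\in[-1,1]^q$. This only shifts the first bias vector by a bounded amount.

To obtain $g$, we supply the common input $(x,t)=(x,n)$ by two preliminary hidden layers. The first passes $x$ through the identity network and has $n$ further neurons with constant value $\sigma(0+1)=1$. The second is the identity network of $\R^{D+1}$, applied to $x$ and to the sum of these $n$ neurons. The second layer has fixed width, so it has $\mathcal O(n)$ incoming and outgoing weights. Thus $g$ is a network of fixed depth $L$ with $\mathcal O(n)$ neurons and $\mathcal O(n)$ nonzero parameters. These lie in $[-R,R]$ for an integer $R\ge1$ independent of $n$ and of the $\theta_i$.

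Now put $\lambda_0=1/R$ and $\lambda_j=\lambda_{j-1}^m/R$. Replace each $W_j$ by $W_j/R$ and each $\mathbf v_j$ by $\lambda_{j-1}\mathbf v_j$. All parameters then lie in $[-1,1]$. Since $\sigma(\lambda t)=\lambda^m\sigma(t)$ for $\lambda>0$, induction shows that the vector produced by the $j$-th matrix is multiplied by $\lambda_j$. The new network therefore computes $\lambda_Lg$. The number $1/\lambda_L$ is a fixed integer, and the sum of that many parallel copies is $g$.
\end{proof}

\subsubsection{Approximation on Manifolds}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Decomposition.} For each $z\in\M$, some projection $\pi:\R^D\to\R^d$ onto $d$ of the coordinates is injective on the tangent space at $z$. By the inverse function theorem, $\pi$ restricts to a chart on $\M\cap B(z,2r)$ for some $r>0$. By compactness, finitely many of the smaller balls $B(z_j,r_j)$, $1\le j\le K$, cover $\M$. Let $\pi_j$ be the corresponding projections, and let $\psi_j$ be the restriction of $\pi_j$ to $V_j=\M\cap B(z_j,2r_j)$. Define
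\[
\chi_j(x)=\tau\bigl(r_j^2-|x-z_j|^2\bigr)\quad\text{on }\R^D,\qquad
\eta_j=\frac{\chi_j}{\chi_1^2+\dots+\chi_K^2}\quad\text{on }\M .
\]
The denominator is positive on $\M$. Hence, as functions on $\M$, both $\chi_j$ and $\eta_j$ are of class $C^k$ with compact support in $V_j$, and $\sum_j\chi_j\eta_j=1$.

Let $u_j=(\eta_jf)\circ\psi_j^{-1}$, extended by zero. It is supported in a compact set independent of $f$, and $\|u_j\|_{W^k_p(\R^d)}\le C$ by~\eqref{eq:chart}. The identity $\chi_j\cdot(u_j\circ\pi_j)=\chi_j\eta_jf$ holds on $V_j$ by definition, and on the rest of $\M$ because $\chi_j$ vanishes there. Therefore
\begin{equation}\label{eq:decomp}
f=\sum_{j=1}^K\chi_j\cdot(u_j\circ\pi_j)\qquad\text{on }\M .
\end{equation}

\emph{Error.} Let $\tilde u_j$ be given by Lemma~\ref{lem:euclid}, and set $g=\sum_j\chi_j\cdot(\tilde u_j\circ\pi_j)$ on $\R^D$. By~\eqref{eq:decomp} and~\eqref{eq:chart}, for all $s=0,\dots,k$,
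\[
\|f-g\|_{\W^s_p(\M)}\le C\sum_{j=1}^K\|u_j-\tilde u_j\|_{W^s_p(\R^d)}\le CN^{s-k}.
\]

\emph{Size.} Consider the function
\[
G(x,\theta)=\tau\bigl(r^2-|x-z|^2\bigr)\,\phi(Ax-\nu)\sum_{|\alpha|<k}c_\alpha(Ax-\nu)^\alpha,\qquad\theta=\bigl(r,z,A,\nu,(c_\alpha)\bigr),
\]
where $r,c_\alpha\in\R$, $z\in\R^D$, $A\in\R^{d\times D}$ and $\nu\in\R^d$. It depends only on $d,D,k,m$. It is built from $\sigma$ and polynomials in $(x,\theta)$, so it is realizable by Lemma~\ref{lem:algebra}. By Lemma~\ref{lem:euclid}, $g$ is a sum of at most $CN^d$ terms $G(\cdot,\theta)$, with $(r,z,A)=(r_j,z_j,N\pi_j)$ and with all entries of $\theta$ at most $CN^d$ in absolute value. Pad the sum with terms $G(\cdot,0)=0$ and apply Lemma~\ref{lem:sum} with $n=\lceil CN^d\rceil$. This gives $g\in\F(L,CN^d,CN^d,1)$ and proves the first assertion.

For the second assertion, note that the norms increase with the order. If $\varepsilon\ge H$, take $g=0$, which needs no hidden neuron and no nonzero parameter. If $\varepsilon<H$, use~\eqref{eq:rate} with $N=\lceil(C/\varepsilon)^{1/(k-s)}\rceil$. We may assume $C\ge H$, so that $N\le2(C/\varepsilon)^{1/(k-s)}$, and the bounds on $W$ and $S$ follow.
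\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:holder}]
Take $k=\lceil\beta\rceil$. Only Lemma~\ref{lem:euclid} needs a change. For $u\in CH^\beta(\R^d)$, let $P_\nu$ be the Taylor polynomial of $U_\nu$ at $0$ of degree $k-1$. It vanishes for $|\nu|>CN$, and its coefficients are bounded by $\|u\|_{CH^\beta}$. By Taylor's theorem, the $CH^\beta$ norm of $U_\nu-P_\nu$ on $(-1,\ell+2)^d$ is at most $C[U]_\beta=CN^{-\beta}[u]_\beta$. So each term of~\eqref{eq:glue} obeys such a bound on $\R^d$. The H\"older norm involves two points at a time, and at most $2(\ell+1)^d$ terms contribute at these points. Hence, for non-integer $0<s<\beta$,
\[
\|u-\tilde u\|_{CH^s}\le N^s\|U-\tilde U\|_{CH^s}\le CN^s\|U-\tilde U\|_{CH^\beta}\le CN^{s-\beta}[u]_\beta .
\]
The proof of Theorem~\ref{thm:main} now applies with the H\"older--Zygmund form of~\eqref{eq:chart}.
\end{proof}

\subsection{Lower Bounds}

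We follow the shattering argument of~\cite{yarotsky}, applied to finite differences of the network. For first derivatives this idea appears in~\cite{gkp}.

We use one published bound (\cite{bmm}; see also~\cite[Theorem~8.8]{ab}). Consider a fixed $\relu^m$ architecture of depth at most $L$, with at most $T\ge2$ adjustable parameters and at most $T$ hidden neurons. The signs of its outputs form a class of VC-dimension at most $v=\lceil C(L,m)\,T\log T\rceil$.

For a fixed input dimension, the bound $\mathcal O(T\log T)$ extends to the class of all networks of depth at most $L$ with at most $T$ nonzero parameters. Indeed, after deleting the neurons with no nonzero outgoing weight, each such network has one of at most $T^{CT}$ architectures. If this class shatters $n\ge v$ points, Sauer's lemma gives $2^n\le T^{CT}(en/v)^v$, and so $n\le CT\log T$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
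Choose a chart $\psi$ whose image contains $[0,1]^d$. Let $y_i=(\frac{i+1}{s+2},\frac12,\dots,\frac12)$ for $0\le i\le s$. Choose $\omega\in C_c^\infty((0,1)^d)$ with $\omega(y_0)=1$ and $\omega(y_i)=0$ for $i\ge1$. For a positive integer $N$ and $\nu\in\{0,\dots,N-1\}^d$, put
\[
x_{\nu,i}=\psi^{-1}\Bigl(\frac{\nu+y_i}N\Bigr),\qquad\Lambda_\nu h=\sum_{i=0}^s(-1)^i\binom si h(x_{\nu,i}).
\]
This is an $s$-th difference of $h\circ\psi^{-1}$ with step less than $1/N$. Hence $|\Lambda_\nu h|\le C_0N^{-s}\|h\|_{\W^s_\infty(\M)}$ for continuous $h$.

For signs $\xi_\nu=\pm1$, let $f_\xi=c_0N^{-k}\sum_\nu\xi_\nu\,\omega(N\psi-\nu)$, extended by zero. The terms have disjoint supports. So $f_\xi$ lies in the unit ball of $\W^k_\infty(\M)$ for a small $c_0>0$ independent of $N$ and $\xi$, and $\Lambda_\nu f_\xi=c_0N^{-k}\xi_\nu$.

Let $g_\xi$ be a network approximating $f_\xi$. If $C_0\varepsilon<c_0N^{s-k}$, then $\Lambda_\nu g_\xi$ has sign $\xi_\nu$ for every $\nu$. The functions
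\[
(x_0,\dots,x_s)\longmapsto\sum_{i=0}^s(-1)^i\binom si g_\xi(x_i)
\]
therefore shatter the $N^d$ points $(x_{\nu,0},\dots,x_{\nu,s})$ of $\R^{(s+1)D}$. They are networks of depth at most $L$ with at most $(s+1)S$ nonzero parameters, so $N^d\le CS\log S$. Taking the largest admissible $N$ proves the theorem. If no $N\ge1$ is admissible, then $\varepsilon\ge c_0/C_0$, and the claim follows from $S\ge2$.
\end{proof}

\end{document}
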